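# Trading variables for bound quality in the quadratic convex reformulation of 0-1 polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Method `PQCR` of Elloumi, Lambert and Lazare minimizes a polynomial in $n$ binary variables by rewriting it as a quadratic function of $N$ variables, which is then convexified by semi-definite programming. We ask which root bound a given number of variables can guarantee. We measure the gap relative to the range of the objective, and we set $\theta=(N+1)/2^n$. First, we prove that the worst-case gap is at least
$$\frac{(1-\sqrt\theta)^2}{4\sqrt\theta}$$
for every quadratization, and more generally for every semi-definite lifting of the same order. Then, we build quadratizations that match this value within a constant factor, from $N\approx 2^{n/2}$ up to $N\approx2^n$. If complemented variables are allowed, the value itself is attained in the limit, for every fixed $\theta$. Next, we compute the best limiting gap for random objectives. For instance, with independent uniform values, the threshold for a vanishing gap is $2^n/9$ variables. Finally, we give lower bounds for quadratizations chosen after the objective is known, and for polynomials with prescribed monomials.

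## 1 Introduction

This paper concerns the bounds that quadratic convex reformulation can provide for the problem

$$(P)\quad\begin{cases}\min\ f(x)=\displaystyle\sum_{p=1}^m c_p\prod_{i\in\mathcal M_p}x_i\\ \text{s.t. } x\in\{0,1\}^n\end{cases}$$

where the $\mathcal M_p$ are subsets of $I=\{1,\dots,n\}$. We allow a constant term, so every real function on $\{0,1\}^n$ has this form.

Method `PQCR` [6] starts with a *quadratization*, which introduces variables for products until $f$ is quadratic. It then convexifies the objective by adding quadratic functions that vanish on the feasible set, and runs a branch-and-bound. The best root bound is the value of a semi-definite program of order $N+1$, where $N$ counts the initial and the additional variables. The experiments of [6] show that this bound varies with the quadratization, and the choice of a good one is left open. We study the quantitative question behind this choice: *with a budget of $N$ variables, how small can the gap be?*

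The size and the bound have mostly been studied separately. Anthony, Boros, Crama and Gruber [1] proved that about $2^{n/2}$ variables are necessary and sufficient to quadratize every function. The strength of the associated linear relaxations is studied in [9]. For polynomials of bounded degree, the level at which the Lasserre hierarchy is exact is bounded in [7, 16], and its error at lower levels in [17]. Sparse certificates are also considered in [7, 21]. On a general function, the first applicable Lasserre level already uses at least half of the $2^n$ monomials.

Another line of work bounds the size of semi-definite programs from below. Strong results are known for constraint satisfaction [10, 11], and general tools are given in [12]. They do not determine the gap as a function of the size. The closest argument to ours is due to Bubeck, Cohen, Lee and Li [4, Lemma 11]. They use a random walk to show that a self-concordant barrier for the $\ell_p$ ball of $\mathbb R^D$, $p>2$, has parameter $\Omega(D^{1-2/p})$. This is the square-root law that we find for small $\theta$, up to constants. Our question is also related to ellipsoid fitting [5, 14]. There the points are random and the prescribed values are equal, whereas here the points are chosen and the values are arbitrary.

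In this paper, we show that the answer is given by the function

$$\gamma^*(\theta)=\frac{(1-\sqrt\theta)^2}{4\sqrt\theta},\qquad \theta=\frac{N+1}{2^n}.$$

Equivalently, guaranteeing a relative gap $\gamma$ requires $N+1\ge(\sqrt{\gamma+1}-\sqrt\gamma)^4\,2^n$. This lower bound holds for every $n$ and every semi-definite lifting. Quadratizations in the sense of [6] meet it within a constant factor, and within $\sqrt2+o(1)$ when $\theta\to0$ subexponentially. In particular, among quadratizations of the minimal size $O(2^{n/2})$, the best worst-case gap is of order $2^{n/4}$. Quadratizations that may also use the complements $1-x_i$ meet the bound asymptotically, with no loss. For random objectives, no complement is needed to be asymptotically optimal.

The paper is organized as follows. Section 2 defines the relaxations and their gaps. Section 3 proves the lower bound, and Section 4 presents the matching quadratizations. Section 5 treats random objectives. Section 6 discusses quadratizations that depend on the objective, and Section 7 concludes.

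## 2 Quadratizations of $(P)$ and their gaps

In this section, we recall the relaxation of [6] and place it in a larger class. We write $x_A=\prod_{i\in A}x_i$.

**Definition 1.** A *quadratization* is a family $\mathcal E$ of subsets of $I$ that contains $\emptyset$ and the singletons, and in which every other member is the union of two smaller members. It has $N=|\mathcal E|-1$ variables, namely the $x_A$ with $\emptyset\ne A\in\mathcal E$.

Assume that every $\mathcal M_p$ is the union of two members of $\mathcal E$. By [6, Theorem 1], the root bound of `PQCR` is the value of

$$(SDP)\quad\begin{cases}\min\ \sum_p c_p\,y_{\mathcal M_p}\\ \text{s.t. } (y_{A\cup B})_{A,B\in\mathcal E}\succeq0,\quad y_\emptyset=1.\end{cases}$$

Indeed, the four families of equalities in [6] say exactly that entries indexed by the same union are equal.

**Definition 2.** A *lifting* of order $R$ is a family of $R\times R$ matrices $B_x\succeq0$, $x\in\{0,1\}^n$, whose first diagonal entry is $1$. Its *density* is $R/2^n$. If a symmetric matrix $Q$ satisfies $\langle Q,B_x\rangle=f(x)$ for all $x$, the bound of the lifting is
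$$v(f)=\inf\{\langle Q,X\rangle:\ X\succeq0,\ X\in\operatorname{aff}\{B_x\}\}.$$
If there is no such $Q$, we set $v(f)=-\infty$.

A quadratization gives the lifting $B_x=b(x)b(x)^T$ with $b(x)=(x_A)_{A\in\mathcal E}$. As distinct monomials are linearly independent, $v(f)$ is then the value of $(SDP)$.

A *signed quadratization* is defined in the same way, except that the entries of $b(x)$ are products of literals $x_i$ or $1-x_i$. The entries include $1$ and the $x_i$, and every entry with at least two literals is the product of two shorter entries. As in the unsigned case, its relaxation uses all the quadratic equalities that are valid for the lifted points.

Any semi-definite relaxation whose feasible set and lifted points do not depend on $f$ can be turned into a lifting. It suffices to append a diagonal entry $1$ and to add all valid equalities, which can only improve its bound. Linear inequalities count as diagonal entries.

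**Definition 3.** The *gap* of a lifting on $f$ is
$$\operatorname{gap}(f)=\frac{\min f-v(f)}{\max f-\min f},$$
and it is $0$ if $f$ is constant. The *worst-case gap* is its supremum over all $f:\{0,1\}^n\to\mathbb R$.

We will work with the convex cone
$$\Sigma=\{x\mapsto\langle G,B_x\rangle:\ G\succeq0\}.$$
For a quadratization, signed or not, let $V$ be the span of the entries of $b$. Then $\Sigma$ is the set of functions $\|g(x)\|^2$, where $g$ is a vector-valued function with coordinates in $V$.

**Lemma 1.** *The cone $\Sigma$ is closed, and the following statements hold.*

1. *$v(f)\ge\tau$ if and only if $f-\tau\in\Sigma$.*
2. *For $\gamma\geq 0$, the worst-case gap is at most $\gamma$ if and only if $f+\gamma\in\Sigma$ for every $f$ with values in $[0,1]$.*
3. *If the worst-case gap is at most $C$, $\sigma\in\Sigma$ and $\|h-\sigma\|_\infty\le\zeta$, then $h+(1+2C)\zeta\in\Sigma$.*

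*Proof.* We restrict all matrices to the range of $\bar B=2^{-n}\sum_xB_x$, so that $\bar B\succ0$. The mean of the function $\langle G,B_x\rangle$ then bounds the norm of $G$, so $\Sigma$ is closed.

The matrix $\bar B$ is strictly feasible. If $v(f)$ is finite, semi-definite duality gives $G\succeq0$ such that $\langle Q,X\rangle-v(f)=\langle G,X\rangle$ on the affine hull. Hence $f-v(f)\in\Sigma$. Conversely, an identity $f(x)-\tau=\langle G,B_x\rangle$ extends to the affine hull and gives $v(f)\ge\tau$. Since $1\in\Sigma$, statement 1 follows.

Statement 2 follows by translating and scaling $f$. For statement 3, the function $h-\sigma+\zeta$ has values in $[0,2\zeta]$, so adding $2C\zeta$ to it gives an element of $\Sigma$. ∎

**Example 1.** Take $n=2$, $\mathcal E=\{\emptyset,\{1\},\{2\}\}$ and $f=x_1x_2$. On binary points, $f+\frac18=\frac12(x_1+x_2-\frac12)^2$. Conversely, if $f+\gamma=\|g\|^2$ with $g$ affine, then $g(1,1)=g(1,0)+g(0,1)-g(0,0)$, and so $\sqrt{1+\gamma}\le3\sqrt\gamma$. The gap is therefore $1/8$.

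## 3 A lower bound on the gap of any reformulation

In this section, we show that a cone $\Sigma$ of small order misses most random functions. We then choose the most difficult distribution.

### 3.1 Random functions and cones of small order

For a bounded, nonnegative and nonconstant random variable $H$, we set
$$\Theta(H)=1-\frac{(\mathbb E\sqrt H)^2}{\mathbb EH}>0 .$$

We use Talagrand's inequality [19] in the following form. If a random vector $h$ has independent coordinates, each in an interval of length $w$, and if $\mathcal C$ is closed and convex, then
$$\Pr[h\in\mathcal C]\cdot\mathbb E\exp\big(\operatorname{dist}(h,\mathcal C)^2/4w^2\big)\le1 .$$

**Lemma 2.** *Consider a lifting of order $R$ and a set $Y\subseteq\{0,1\}^n$ of $D$ points. Let $\Sigma_Y\subseteq\mathbb R^Y$ be the restriction of $\Sigma$ to $Y$. Let $H$ be nonconstant with values in $[a,\kappa a]$, $a>0$, and let the coordinates of $h\in\mathbb R^Y$ be independent copies of $H$. If $0<\delta<1$ and $R\le(1-\delta)\Theta(H)D$, then*
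$$\Pr[h\in\Sigma_Y]\le\exp\Big(-\frac{\delta^3\,\Theta(H)\,D}{400\,\kappa(\kappa-1)^2}\Big).$$

*Proof.* Restricting the matrices to the range of $\sum_{y\in Y}B_y$ can only decrease $R$. We thus assume $\sum_yB_y\succ0$. As in Lemma 1, $\Sigma_Y$ is closed.

We scale $H$ so that $\mathbb EH=\mathbb E\sqrt H$, and we write $\Theta=\Theta(H)$. With $U=\sqrt H$, we have
$$\mathbb E[U(1-U)]=0,\qquad\mathbb E(1-U)^2=\Theta. \tag{1}$$
The first equality implies $a\le1\le\kappa a$. Setting $\alpha=\sqrt a$, we get $1/\alpha\le\sqrt\kappa$ and $(1-U)^2\le\kappa\alpha^2$. Finally, let $\varepsilon=\delta^2/(100\kappa)$.

*Step 1: a barrier problem.* Let $A(\mu)=\sum_y\mu_yB_y$. For $u\in\mathbb R^Y$, consider

$$(BP_u)\quad\begin{cases}\min\ \langle\mu,u\rangle+\frac\varepsilon2\|\mu\|^2-\log\det A(\mu)\\ \text{s.t. } A(\mu)\succ0,\quad\mu\in\mathbb R^Y.\end{cases}$$

The objective is strongly convex and tends to $+\infty$ at the boundary, so there is a unique solution $\mu=\mu(u)$. With $A=A(\mu)$, the optimality conditions are
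$$\operatorname{tr}(A^{-1}B_y)=u_y+\varepsilon\mu_y .$$
We multiply them by $\mu_y$ and sum over $y$ to obtain
$$R=\langle\mu,u\rangle+\varepsilon\|\mu\|^2. \tag{2}$$

By the implicit function theorem, the Jacobian of $\mu(u)$ is $-M^{-1}$, where $M\succ0$ is the Hessian of the objective. Since $B_y\succeq0$,
$$M_{yy}=\operatorname{tr}\big((A^{-1}B_y)^2\big)+\varepsilon\le\big(\operatorname{tr}(A^{-1}B_y)+\sqrt\varepsilon\big)^2 .$$
As $(M^{-1})_{yy}\ge1/M_{yy}$, it follows that
$$-\frac{\partial\mu_y}{\partial u_y}\ge\frac1{(u_y+\varepsilon\mu_y+\sqrt\varepsilon)^2}, \tag{3}$$
where the expression in parentheses is positive.

*Step 2: moving one coordinate.* From now on, $u_y=\sqrt{h_y}$ for all $y$, and $\mu=\mu(u)$. Fix $y$. Let $\nu(s)$ be the $y$-th coordinate of the solution when $u_y$ is replaced by $s$, and let $e=\varepsilon|\mu_y|+2\sqrt\varepsilon$. We claim that
$$(\mu_y-\nu(1))\,u_y(1-u_y)\ge(1-u_y)^2\,(1-2e/\alpha). \tag{4}$$
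By (3), $\nu$ is decreasing, so the left-hand side equals $|\mu_y-\nu(1)|\,u_y\,|1-u_y|$. There are two cases.

- If $u_y>1$ and $\nu(1)\ge\mu_y+1$, this is at least $u_y(u_y-1)\ge(1-u_y)^2$.
- Otherwise, $\nu(s)\le\mu_y+1$ for all $s$ between $u_y$ and $1$. On this interval $s\ge\alpha$, and (3) gives $-\nu'(s)\ge(s+e)^{-2}\ge s^{-2}(1-2e/\alpha)$. Integrating gives (4).

The error term in (4) satisfies
$$\frac{2e}\alpha(1-u_y)^2\le\frac\varepsilon2\mu_y^2+\frac{2\varepsilon}{\alpha^2}(1-u_y)^4+\frac{4\sqrt\varepsilon}{\alpha}(1-u_y)^2\le\frac\varepsilon2\mu_y^2+\frac\delta2(1-u_y)^2,$$
because $2\varepsilon\kappa+4\sqrt{\varepsilon\kappa}\le\delta/2$. Moreover, $\nu(1)$ is independent of $u_y$, so $\mathbb E[\nu(1)u_y(1-u_y)]=0$ by (1). We take expectations in (4) and sum over $y$:
$$\mathbb E\langle\mu,u-h\rangle\ge(1-\delta/2)\,\Theta D-\frac\varepsilon2\,\mathbb E\|\mu\|^2. \tag{5}$$

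*Step 3: the distance to the cone.* Let $r=\operatorname{dist}(h,\Sigma_Y)$. Since $A(\mu)\succ0$, we have $\langle\mu,\sigma\rangle\ge0$ for every $\sigma\in\Sigma_Y$. Hence
$$\langle\mu,h\rangle\ge-r\|\mu\|\ge-\frac\varepsilon2\|\mu\|^2-\frac{r^2}{2\varepsilon}. \tag{6}$$
From (2), (5) and (6) we get $R\ge(1-\delta/2)\Theta D-\mathbb Er^2/(2\varepsilon)$. The assumption on $R$ then gives $\mathbb Er^2\ge\varepsilon\delta\Theta D$.

The coordinates of $h$ lie in an interval of length at most $\kappa-1$. By the inequalities of Talagrand and Jensen, $\Pr[h\in\Sigma_Y]\le\exp\big(-\mathbb Er^2/(4(\kappa-1)^2)\big)$, which gives the stated bound. ∎

### 3.2 The worst case

**Theorem 1.** *Every lifting of density $\theta\le1$, and in particular every quadratization of this density, has worst-case gap at least $\gamma^*(\theta)$.*

*Proof.* Assume that the worst-case gap is at most $\gamma$, where $0<\gamma<\infty$. Set $a=\gamma$ and $b=\gamma+1$. By Lemma 1, every function with values in $[a,b]$ belongs to $\Sigma$. Lemma 2 with $Y=\{0,1\}^n$ then forces $\theta\ge\Theta(H)$ for every nonconstant $H$ with values in $[a,b]$.

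Let $H$ take the values $a$ and $b$ with probabilities proportional to $\sqrt b$ and $\sqrt a$, respectively. Then $\mathbb EH=\sqrt{ab}$ and $\mathbb E\sqrt H=2\sqrt{ab}/(\sqrt a+\sqrt b)$. Thus $\Theta(H)=s^2$, where
$$s=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=(\sqrt b-\sqrt a)^2 .$$
We have $s+1/s=2(a+b)=4\gamma+2$, that is, $\gamma=\gamma^*(s^2)$. Since $s^2\le\theta$ and $\gamma^*$ is decreasing on $(0,1]$, we obtain $\gamma\ge\gamma^*(\theta)$. ∎

## 4 Quadratizations with a small gap

In this section, we present two constructions. The first one is a quadratization in the sense of [6]. The second one is signed, and it shows that Theorem 1 is sharp.

### 4.1 Block quadratizations

**Definition 4.** Let $J_1,\dots,J_t$, with $t\ge2$, be disjoint subsets of $I$ of size $k$. The associated *block quadratization* is
$$\mathcal T_{k,t}=\{A\subseteq I:\ A\cap J_j=\emptyset\text{ for some }j\}.$$

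This family contains the singletons and is closed under taking subsets, so it is a quadratization. It applies to every polynomial, since $A=(A\setminus J_1)\cup(A\cap J_1)$. With $q=2^k$, its density is $1-(1-1/q)^t\le t/q$. For $t=2$ and $k=n/2$, it is the cover by two halves behind the upper bound of [1]. In general it is, up to complementation, the "tribes" family of [3].

Let $V_j$ be the space of functions that do not depend on the variables of $J_j$. Let $E_j$ be the operator that averages over these variables. Then $V=V_1+\dots+V_t$. The $E_j$ are commuting orthogonal projections, so the orthogonal projection onto $V$ is
$$\Pi=\mathrm{Id}-\prod_{j=1}^t(\mathrm{Id}-E_j). \tag{7}$$

Define $z_1=0$, and let $z_{j+1}$ be the positive solution of $z_{j+1}-1/z_{j+1}=z_j$. Then $z_2=1$ and $z_{j+1}^2=z_j^2+2-z_{j+1}^{-2}$. Hence $z_t^2\ge t-1$, and $z_t^2\sim2t$ as $t\to\infty$.

**Lemma 3.** *The worst-case gap of $\mathcal T_{k,t}$ is at most $\sqrt q/(2z_t)$. If $k=1$, it is at most $1/(2^t(2^t-2))$.*

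*Proof.* Let $f$ have values in $[0,1]$, and let $\Sigma_j$ be the cone of sums of squares of $V_1+\dots+V_j$. We prove by induction that $z_jf+\sqrt q/2\in\Sigma_j$. For $j=1$, this function is a positive constant.

Assume the statement for some $j<t$, and write $z=z_{j+1}$. Set
$$h=\frac{z^2}{z^2+1}\Big(z_jf+\frac{\sqrt q}2\Big),\qquad c=\frac z{z^2+1}\Big(f-\frac12\Big).$$
We have $h=\|g\|^2$, where $g$ has its coordinates in $V_1+\dots+V_j$. This space is stable under multiplication by functions of the variables of $J_{j+1}$. We may therefore tensor $g(x)$ with the unit vector of $\mathbb R^q$ indexed by the values of these variables.

Let $F(x)$ be the set of $q$ points that agree with $x$ outside $J_{j+1}$. The vectors $g(y)$, $y\in F(x)$, are now orthogonal. The function
$$w(x)=\sum_{y\in F(x)}\frac{c(y)}{h(y)}\,g(y)$$
has its coordinates in $V_{j+1}$, and it satisfies
$$\langle g,w\rangle=c,\qquad\|w(x)\|^2=\sum_{y\in F(x)}\frac{c(y)^2}{h(y)}\le\frac{\sqrt q}{2(z^2+1)} .$$
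Using $z_j=z-1/z$, we obtain
$$zf+\frac{\sqrt q}2-\|g+w\|^2=\frac z{z^2+1}+\frac{\sqrt q}{2(z^2+1)}-\|w\|^2 .$$
The right-hand side is a nonnegative element of $V_{j+1}$, so it is the square of an element of $V_{j+1}$. This completes the induction, and Lemma 1 gives the first bound.

For $k=1$, we use the polygon argument of [12, Theorem 11]. By (7), a function belongs to $V$ if and only if its alternating sum vanishes on each face of the cube with free coordinates $J_1\cup\dots\cup J_t$. Let $\gamma=1/(2^t(2^t-2))$, so that $\sqrt{\gamma+1}=(2^t-1)\sqrt\gamma$.

On each such face, none of the $2^t$ numbers $\sqrt{f(x)+\gamma}$ exceeds the sum of the others. They are thus the lengths of planar vectors with sum zero. Multiplying these vectors by the alternating signs gives a function $g$ with coordinates in $V$ and $\|g\|^2=f+\gamma$. ∎

**Theorem 2.** *Let $n\ge4$ and $2^{1-\lfloor n/2\rfloor}\le\theta\le1-2^{-n}$. Some block quadratization of density at most $\theta$ has worst-case gap at most $256\,\gamma^*(\theta)$. If $\theta\to0$ with $\log(1/\theta)=o(n)$, the factor $256$ can be replaced by $\sqrt2+o(1)$.*

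*Proof.* We use Lemma 3 and the inequality $1-\sqrt\theta\ge(1-\theta)/2$.

- *Case $\theta<3/4$.* Take $t=2$ and the least $k$ such that $2^{1-k}\le\theta$. Then $2k\le n$ and $q<4/\theta$. The gap is at most $1/\sqrt\theta\le256\,\gamma^*(\theta)$.
- *Case $\theta\ge3/4$.* Take $k=1$ and the largest $t$ such that $2^{-t}\ge1-\theta$. Then $2\le t\le n$. The gap is at most $2\cdot4^{-t}\le8(1-\theta)^2\le128\,\gamma^*(\theta)$.

For the last statement, take $k=\lceil\log_2(1/\theta)\rceil+j$ and $t=\lfloor\theta2^k\rfloor$, where $j\to\infty$ slowly enough to keep $tk\le n$. Then $t\to\infty$, and the gap is at most $(1+o(1))/\sqrt{8\theta}$, whereas $\gamma^*(\theta)\sim1/(4\sqrt\theta)$. ∎

The range of Theorem 2 is essentially complete. A quadratization with $N+1<2^{n/2}$ cannot express all monomials, so its worst-case gap is infinite.

### 4.2 Reaching the lower bound with complemented variables

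The indicator $\mathbf 1_F$ of a face $F$ of the cube is a product of literals. We will use faces whose incidences with the vertices locally form a tree. They are obtained by the classical method of graph coverings.

**Lemma 4.** *Let $k,L\ge1$ and $t\ge2$. For all large $n$, there is a family of $k$-dimensional faces of $\{0,1\}^n$ such that each vertex lies in exactly $t$ of them, and the vertex–face incidence graph has girth greater than $4L+2$.*

*Proof.* We first build such a system with $k$-dimensional affine subspaces, or flats, of a vector space $X$ over $\mathbb F_2$. We start from $X=\mathbb F_2^k$ with $t$ copies of the flat $X$, and we increase the girth as follows.

Let $X'=\bigoplus_F\mathbb F_2^k$, with one summand for each flat $F$. Let $a_F$ be an affine bijection from $F$ onto its summand. In $X\times X'$, take the flats
$$\{(x,z+a_F(x)):x\in F\},\qquad F\text{ a flat},\ z\in X'.$$
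The new incidence graph is a covering of the old one. A cycle of the new graph therefore projects onto a closed non-backtracking walk. If its length were the old girth, this walk would be a cycle. It would then cross some flat $F$ exactly once, from $x$ to $x'\ne x$. The component indexed by $F$ would change by $a_F(x')-a_F(x)\ne0$, so the lifted walk would not be closed. Thus the girth strictly increases, and we repeat the operation until it exceeds $4L+2$.

For large $n$, we now assign disjoint sets $J_F\subseteq I$ of size $k$ to the flats. We choose a linear surjection $\pi:\mathbb F_2^n\to X$ that maps the unit vectors of $J_F$ to a basis of the direction of $F$. Then $\pi^{-1}(F)$ is partitioned into faces with free coordinates $J_F$, and $\pi$ maps each of them bijectively onto $F$. These faces again define a covering, so the degrees are preserved and the girth does not decrease. ∎

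The next proof uses test functions supported on trees, in the spirit of the Alon–Boppana bound [15]. The interval $[(1-\sqrt\theta)^2,(1+\sqrt\theta)^2]$ that appears in it is the support of the Marchenko–Pastur law, which also governs spectral sparsification [2].

**Theorem 3.** *Let $0<\theta<1$ and $\varepsilon>0$. For all large $n$, some signed quadratization of density at most $\theta$ has worst-case gap at most $\gamma^*(\theta)+\varepsilon$.*

*Proof.* *Step 1: the quadratization.* Choose $0<\theta_1<\theta_2<\theta$ with $\gamma^*(\theta_1)\le\gamma^*(\theta)+\varepsilon/2$, and choose $\rho\in(\theta_1/\theta_2,1)$. Fix $k_0$ with $2^{1-k_0}<\theta-\theta_2$, and let $C=2^{k_0/2-1}$. Take $L$, and then $q=2^k$, so large that $t=\lfloor\theta_2q\rfloor$ and $\zeta=4(\rho^L+L/q)$ satisfy
$$\theta_1\le\rho\,\frac{t-1}q,\qquad(1+2C)\zeta\le2\varepsilon\sqrt{\theta_1}.$$

The signed quadratization consists of:

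- the indicators of the $2^nt/q$ faces given by Lemma 4;
- the monomials of $\mathcal T_{k_0,2}$;
- all products of literals within the first half of $I$, and within the second half.

The last group has $O(3^{n/2})=o(2^n)$ members, and it provides the required factorizations. The density is at most $\theta$ for large $n$. By Lemma 3, the second group already ensures a worst-case gap of at most $C$.

*Step 2: the squares.* Let $f$ have values in $[0,1]$. We write
$$h=(1-\sqrt{\theta_1})^2+4\sqrt{\theta_1}\,f=(1+\phi)^2,\qquad|\phi|\le\sqrt{\theta_1}.$$
Set $c_y=\phi(y)/(t-1)$, so that $(t-1)c_y^2\le\rho/q$. Each face $F$ of the family receives the weight
$$w_F=1-(t-1)\sum_{y\in F}c_y^2\ge0 .$$

For each face $F_0$, define
$$g_{F_0}=\sum c_{y_1}\cdots c_{y_j}\,\mathbf 1_{F_j}\ \in V,$$
where the sum runs over the paths $F_0,y_1,F_1,\dots,y_j,F_j$ of the incidence graph with $0\le j\le L$.

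Let $x$ be a vertex at distance $2j+1\le2L+1$ from $F_0$. By the girth condition, there is a unique shortest path $F_0,y_1,\dots,y_j,F_j,x$, and the other $t-1$ faces through $x$ are at distance $2j+2$. Hence
$$g_{F_0}(x)=\begin{cases}c_{y_1}\cdots c_{y_j}\,(1+\phi(x))&\text{if }j<L,\\ c_{y_1}\cdots c_{y_L}&\text{if }j=L.\end{cases} \tag{8}$$
At all other vertices, $g_{F_0}$ vanishes. We set $\sigma=\frac1t\sum_{F_0}w_{F_0}\,g_{F_0}^2\in\Sigma$.

*Step 3: their sum.* We evaluate $\sigma(x)$ with a random walk. The walk starts by entering, through $x$, a uniformly chosen face containing $x$. On a face $F$, it stops with probability $w_F$, or it selects $y\in F$ with probability $(t-1)c_y^2$. If $y$ is the vertex through which it entered $F$, the walk fails. Otherwise it moves to one of the other $t-1$ faces through $y$, chosen uniformly.

A given move through $y$ thus has probability $c_y^2$. Let $p_j$ be the probability of stopping after exactly $j$ moves. By (8),
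$$\sigma(x)=h(x)\sum_{j<L}p_j+p_L .$$
The walk makes $L$ or more moves with probability at most $\rho^L$. It fails on one of its first $L$ faces with probability at most $L/q$. Since $h\le4$, we get $\|\sigma-h\|_\infty\le\zeta$.

By Lemma 1, $h+(1+2C)\zeta\in\Sigma$. Dividing by $4\sqrt{\theta_1}$ gives $f+\gamma^*(\theta_1)+\varepsilon/2\in\Sigma$. ∎

Theorems 1 and 3 together give the exact trade-off.

**Corollary 1.** *For fixed $\theta\in(0,1)$, the infimum of the worst-case gap over the liftings of density at most $\theta$ tends to $\gamma^*(\theta)$ as $n\to\infty$. The same limit holds over signed quadratizations.*

## 5 Results for random objectives

In this section, we show that on random objectives, block quadratizations are asymptotically optimal among all liftings.

Let $Z$ be a random variable with values in $[0,1]$, whose support contains $0$ and $1$. The values $f(x)$ are independent copies of $Z$. Thus $\min f\to0$ and $\max f\to1$ in probability.

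The function $\gamma\mapsto\Theta(Z+\gamma)$ is continuous on $[0,\infty)$ and strictly decreases to $0$. Indeed, with $H=Z+\gamma$ and $\gamma>0$, the derivative of $\log(1-\Theta(H))$ is
$$\frac{\mathbb EH^{-1/2}}{\mathbb EH^{1/2}}-\frac1{\mathbb EH}\ge\frac1{(\mathbb EH^{1/2})^2}-\frac1{\mathbb EH}>0 .$$
We define
$$\gamma_Z(\theta)=\min\{\gamma\ge0:\ \Theta(Z+\gamma)\le\theta\}.$$

Fix $\theta\in(0,1)$ and let $\lambda=-\log(1-\theta)$. For each large $n$, let $k$ be the largest integer such that $k\lfloor\lambda2^k\rfloor\le n$. Set $q=2^k$ and $t=\lfloor\lambda q\rfloor$. The density $\theta_n$ of $\mathcal T_{k,t}$ tends to $\theta$, and $n=O(q\log q)$. This quadratization does not depend on $Z$.

**Theorem 4.** *For every sequence of liftings whose densities have upper limit at most $\theta$, and every $\varepsilon>0$,*
$$\Pr[\operatorname{gap}(f)\ge\gamma_Z(\theta)-\varepsilon]\to1 .$$
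*For the quadratizations $\mathcal T_{k,t}$ above, $\operatorname{gap}(f)\to\gamma_Z(\theta)$ in probability.*

The proof needs a lemma. The projection (7) is invariant under translations of $\mathbb F_2^n$, so all its diagonal entries equal $\theta_n$. Hence $S=\Pi/\theta_n-\mathrm{Id}$ has a zero diagonal, and
$$S^2=\beta\,\mathrm{Id}+(\beta-1)S,\qquad\beta=(1-\theta_n)/\theta_n. \tag{9}$$
The lemma is a form of asymptotic freeness, related to the one in [20], that holds at all diagonal entries at once.

**Lemma 5.** *Fix $r\ge1$ and bounded measurable functions $\psi_1,\dots,\psi_{r-1}$ with $\mathbb E\psi_i(Z)=0$. Let $\Psi_i$ be the diagonal matrix with entries $\psi_i(f(x))$. Then, in probability,*
$$\max_x\big|(S\Psi_1S\cdots\Psi_{r-1}S)_{xx}\big|\to0 .$$

*Proof.* The case $r=1$ is clear, so let $r\ge2$. Implicit constants may depend on $r$, $\theta$ and the $\psi_i$.

Let $T=\prod_j(\mathrm{Id}+E_j)$ and $K=T^r=\prod_j(\mathrm{Id}+cE_j)$, where $c=2^r-1$. Entrywise, $|S|\le T/\theta_n$, and $T^i\le K$ for $0\le i\le r$. The entry $K_{xy}$ vanishes unless $x$ and $y$ agree outside the blocks. In that case it equals $(1+c/q)^{t-d}(c/q)^d$, where $d$ is the number of blocks in which they differ. Since $t\le\lambda q$,
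$$\sum_{y\ne x}K_{xy}^4\le(1+c/q)^{4t}\big((1+c^4/q^3)^t-1\big)=O(q^{-2}). \tag{10}$$

Fix $x$, condition on $f(x)$, and let $\omega$ be the diagonal entry under study. It is a sum over the walks $x=y_0,y_1,\dots,y_r=x$ whose consecutive points are distinct. If a point other than $x$ occurs exactly once, the term has expectation zero.

In any remaining walk, choose $i<j$ with $y_i=y_j$ and $j-i$ minimal. The point $y_{i+1}$ occurs again, and by minimality it does so outside the positions $i,\dots,j$. The walk therefore contains a subsequence $u,v,u,v$ with $u\ne v$, at positions $i_1<i_2<i_3<i_4$. For fixed positions, the total absolute weight of these walks is at most a constant times
$$\sum_{u\ne v}(T^{i_1})_{xu}\,K_{uv}^3\,(T^{r-i_4})_{vx}=\sum_{z\ne0}K_{0z}^3\,(T^{\,i_1+r-i_4})_{0z}\le\sum_{z\ne0}K_{0z}^4 .$$
The equality uses translation invariance. By (10), the conditional expectation of $\omega$ is $O(q^{-2})$.

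Changing one value $f(y)$, $y\ne x$, changes $\omega$ by $O(K_{xy}^2)$. McDiarmid's inequality [13] bounds the probability of a deviation $\varepsilon$ from the mean by $2\exp(-2\varepsilon^2/\Delta)$, where $\Delta$ is the sum of the squares of these changes. By (10), this probability is $\exp(-\Omega(\varepsilon^2q^2))$. There are only $2^n=\exp(O(q\log q))$ points $x$, so a union bound concludes the proof. ∎

*Proof of Theorem 4.* The first statement is trivial if $\gamma_Z(\theta)=0$. Otherwise, let $0<\gamma<\gamma_Z(\theta)$, so that $\Theta(Z+\gamma)>\theta$. By Lemma 2, $f+\gamma\notin\Sigma$ with probability tending to $1$. In that event $\operatorname{gap}(f)>\gamma$, which proves the first statement.

Now let $\gamma>\gamma_Z(\theta)$ and $H=Z+\gamma$, so that $\Theta(H)<\theta$. Let $\Phi$ be the diagonal matrix with entries
$$\phi(x)=\frac{\sqrt{f(x)+\gamma}}{\mathbb E\sqrt H}-1 .$$
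These entries are centered, with variance $s^2=\Theta(H)/(1-\Theta(H))$. Hence $\rho=s^2(1-\theta)/\theta<1$.

Set $W=S\Phi$. For a fixed integer $L$, let
$$G=\Big((\mathrm{Id}+\Phi)\sum_{j=0}^{L-1}W^j+W^L\Big)\Pi=\Pi+\frac1{\theta_n}\,\Pi\,\Phi\sum_{j=0}^{L-1}W^j\,\Pi .$$
The second expression follows from $\Phi+W=\Pi\Phi/\theta_n$. It shows that the columns of $G$ belong to $V$. The diagonal of $GG^T$ therefore belongs to $\Sigma$.

We write $A\simeq A'$ if the diagonal of $A-A'$ tends to $0$ uniformly, in probability. By Lemma 5, $W^jS(W^T)^l\simeq0$ for $j,l\ge0$, and $W^j\simeq0$ for $j\ge1$. For $j,l\ge1$, we split $\Phi^2=s^2\mathrm{Id}+(\Phi^2-s^2\mathrm{Id})$. Lemma 5 and (9) give
$$W^j(W^T)^l\simeq s^2\,W^{j-1}S^2(W^T)^{l-1}\simeq s^2\beta\,W^{j-1}(W^T)^{l-1}.$$
Since $\Pi=\theta_n(\mathrm{Id}+S)$, induction shows that $W^j\Pi(W^T)^l\simeq0$ for $j\ne l$, and that $W^j\Pi(W^T)^j\simeq\theta\rho^j\,\mathrm{Id}$. Consequently,
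$$GG^T\simeq\theta\Big((\mathrm{Id}+\Phi)^2\sum_{j=0}^{L-1}\rho^j+\rho^L\,\mathrm{Id}\Big).$$

The function $(1+\phi)^2$ is a constant multiple of $f+\gamma$. Given $\zeta>0$, we take $L$ large and rescale. With probability tending to $1$, we obtain $\sigma\in\Sigma$ such that $\|f+\gamma-\sigma\|_\infty\le\zeta$.

By Lemma 3, the worst-case gap of $\mathcal T_{k,t}$ is at most a constant $C=C(\theta)$. Lemma 1 then gives $v(f)\ge-\gamma-(1+2C)\zeta$. As $\gamma>\gamma_Z(\theta)$ and $\zeta>0$ are arbitrary, the second statement follows. ∎

**Example 2.** If $Z$ is uniform on $[0,1]$, then $\Theta(Z)=1-\frac{4/9}{1/2}=\frac19$. The limiting gap vanishes exactly when $\theta\ge1/9$.

If $Z$ is uniform on $\{0,1\}$, then
$$\gamma_Z(\theta)=\frac1{4\sqrt{\theta(1-\theta)}}-\frac12\quad\text{for }\theta\le\tfrac12,$$
and $\gamma_Z(\theta)=0$ for $\theta\ge1/2$. Table 1 compares this formula with the worst case.

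| Density $\theta$ | $1/100$ | $1/25$ | $1/9$ | $1/4$ | $1/2$ |
|---|---|---|---|---|---|
| Worst case | 2.025 | 0.800 | 0.333 | 0.125 | 0.030 |
| Random Boolean function | 2.013 | 0.776 | 0.295 | 0.077 | 0 |

*Table 1. Best limiting gaps, evaluated from Corollary 1 and Theorem 4.*

## 6 A discussion of quadratizations that depend on the objective

A rule that looks only at the monomials of $f$, as the rules tested in [6] do, is already covered by Theorem 1. Indeed, polynomials that contain every monomial are dense, and $\Sigma$ is closed. In this section, we let the rule look at the coefficients as well.

We need a special case of Lemma 2. Let $H$ be uniform on $\{1-\eta,1+\eta\}$, with $0<\eta\le1/2$. Then $\Theta(H)=(1-\sqrt{1-\eta^2})/2\ge\eta^2/4$, while $\kappa=(1+\eta)/(1-\eta)$ satisfies $\kappa\le3$ and $\kappa-1\le4\eta$. Hence, for $\xi$ uniform in $\{-1,1\}^Y$,
$$R\le(1-\delta)\,\eta^2D/4\quad\Longrightarrow\quad\Pr[1+\eta\xi\in\Sigma_Y]\le\exp(-10^{-5}\delta^3D). \tag{11}$$

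**Theorem 5.** *For every $\delta\in(0,1)$, there is $\theta_0>0$ with the following property. If $0<\theta\le\theta_0$, then all but a fraction $\exp(-10^{-6}\delta^32^n)$ of the functions $f:\{0,1\}^n\to\{-1,1\}$ satisfy*
$$\operatorname{gap}(f)\ge\frac{1-\delta}{4\sqrt\theta}$$
*simultaneously for all quadratizations of density at most $\theta$.*

*Proof.* Define $\eta$ by $\theta=(1-\delta)\eta^2/4$. There are at most $\exp\big((1+\log(1/\theta))\,\theta2^n\big)$ quadratizations of density at most $\theta$. For $\theta_0$ small, (11) and a union bound show that, outside the stated fraction of functions, $1+\eta f$ belongs to none of their cones. Then $v(f)<-1/\eta$, and
$$\operatorname{gap}(f)\ge\frac{1/\eta-1}2=\frac{\sqrt{1-\delta}}{4\sqrt\theta}-\frac12\ge\frac{1-\delta}{4\sqrt\theta},$$
again for $\theta_0$ small. ∎

Thus, at small density, knowing the objective does not improve the leading term of the lower bound. Our last result applies to any prescribed set of monomials, and in particular to polynomials of fixed degree.

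**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal M_1,\dots,\mathcal M_m$ be distinct nonempty subsets of $I$, and let $1\le N\le cm/n$. For some choice of the coefficients $c_p$, every quadratization with at most $N$ variables has*
$$\operatorname{gap}(f)\ge c\sqrt{\frac m{nN}} .$$

*Proof.* The vectors $\varphi(x)=(x_{\mathcal M_p})_p$ span $\mathbb R^m$. By John's theorem [8], after a linear change of coordinates, $\|\varphi(x)\|\le1$ for all $x$, and there are weights $a_x\ge0$ of sum $m$ such that $\sum_xa_x\varphi(x)\varphi(x)^T=\mathrm{Id}$.

The restricted invertibility theorem [18] implies that among any $M$ vectors with $\sum_iv_iv_i^T=\mathrm{Id}$ in $\mathbb R^m$, there are $\lfloor m/4\rfloor$ whose Gram matrix has all its eigenvalues at least $m/(4M)$. For a small $\tau$, we split the weights $a_x$ into $M\le2m/\tau$ positive pieces of size at most $\tau$. We apply the theorem to the vectors $\sqrt a\,\varphi(x)$, one for each piece $a$ of $a_x$. We obtain a set $Y$ of $D=\lfloor m/4\rfloor$ points such that the matrix $U$ with columns $\varphi(y)$, $y\in Y$, satisfies $U^TU\succeq\mathrm{Id}/8$.

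For $\xi$ uniform in $\{-1,1\}^Y$, let
$$f(x)=\varphi(x)^TU(U^TU)^{-1}\xi .$$
This polynomial uses only the prescribed monomials, and it equals $\xi$ on $Y$. Each value $f(x)$ is a linear form in $\xi$ whose coefficient vector has squared norm at most $8$. By Hoeffding's inequality, $\|f\|_\infty\le6\sqrt n$ with probability at least $1-2^{n+1}\exp(-9n/4)>1/2$.

Set $\eta^2=8(N+1)/D$. For $c$ small, we have $\eta^2\le80N/m\le1/(144n)$. There are at most $2^{nN}\le2^{cm}$ quadratizations with at most $N$ variables. By (11) with $\delta=1/2$, and for $c$ small, the probability that $1+\eta\xi$ belongs to one of their cones $\Sigma_Y$ is less than $1/2$.

Hence some $\xi$ gives both $\|f\|_\infty\le6\sqrt n$ and $v(f)<-1/\eta$ for all these quadratizations. For this choice,
$$\operatorname{gap}(f)\ge\frac{1/\eta-6\sqrt n}{12\sqrt n}\ge\frac1{24\,\eta\sqrt n}\ge\frac1{24\sqrt{80}}\sqrt{\frac m{nN}} .\qquad∎$$

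For example, any $\Omega(n^4)$ monomials of degree $4$ admit coefficients for which every quadratization with $O(n^2)$ variables has gap $\Omega(\sqrt n)$. Theorem 6 gives no information when $N\ge m/n$, which is the case for the instances tested in [6].

## 7 Conclusion

We have determined how the root gap of quadratic convex reformulation depends on the number of variables, for polynomials of unrestricted degree. No lifting of density $\theta$ has a worst-case gap below $(1-\sqrt\theta)^2/(4\sqrt\theta)$. Signed quadratizations attain this value in the limit. Block quadratizations, which `PQCR` can use without any change, are optimal within a constant factor in the worst case, and they are asymptotically optimal on random objectives.

Two questions remain open. We do not know whether unsigned quadratizations attain the exact worst-case value. We also do not know the trade-off at fixed degree, where Theorem 6 gives only a lower bound.

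## References

1. M. Anthony, E. Boros, Y. Crama, A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Math. Program.* 162, 2017.
2. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
3. M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.
4. S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. arXiv:1711.01328.
5. S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
6. S. Elloumi, A. Lambert, A. Lazare. Solving unconstrained 0-1 polynomial programs through quadratic convex reformulation. arXiv:1901.07904.
7. H. Fawzi, J. Saunderson, P. A. Parrilo. Sparse sum-of-squares certificates on finite abelian groups. arXiv:1503.01207.
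8. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
9. A. Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. arXiv:2209.13034.
10. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
11. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. arXiv:1411.6317.
12. T. Lee, Z. Wei, R. de Wolf. Some upper and lower bounds on PSD-rank. arXiv:1407.4308.
13. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
14. T. Misiakiewicz, G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
15. A. Nilli. On the second eigenvalue of a graph. *Discrete Math.* 91, 1991.
16. S. Sakaue, A. Takeda, S. Kim, N. Ito. Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems. *SIAM J. Optim.* 27, 2017.
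17. L. Slot, M. Laurent. Sum-of-squares hierarchies for binary polynomial optimization. arXiv:2011.04027.
18. D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190, 2012.
19. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
20. A. Tulino, G. Caire, S. Shamai, S. Verdú. Capacity of channels with frequency-selective and time-selective fading. *IEEE Trans. Inform. Theory* 56, 2010.
21. J. Yang, K. Ye, L. Zhi. Sparse sum of Hermitian squares in group algebras of finite groups. arXiv:2207.08076.
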